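# The Exact Price of Fairness in Conformal Inference: What Surrogates and Clustering Can and Cannot Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets that cover every protected group are larger than the sets an oracle would report. Two remedies have been proposed: pooling similar groups and using surrogate outcomes. We determine how much each can achieve when every group must keep distribution-free, finite-sample coverage. For a group with $N$ units and known labeling probabilities, the smallest expected size over all such procedures is, under smoothness conditions,

$$
L+\frac{\kappa\sigma^2}{2N}-c_\star\,\frac{\kappa\tau^2\sigma}{2N^{3/2}}+o(N^{-3/2}).
$$

Here $L$ is the oracle size, $\sigma^2$ is the variance of the efficient influence function, $\kappa$ and $\tau$ are local features of the distribution, and $c_\star\in[0.14,0.43]$ is a universal constant. The expansion holds at each fixed distribution and allows unlimited data from other groups. Surrogates reduce the second term. No clustering method can reduce it, even if all groups are identical. Clustering is nevertheless useful: the third term is negative, and we attain it by adding a U-statistic with nonnegative mean to the conformal level. In particular, among procedures valid for i.i.d. data, conformal prediction with the best score is optimal to order $N^{-1}$ and suboptimal at order $N^{-3/2}$.

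## 1. Introduction

A clinician who reports a prediction set needs it to be reliable for the patient's own demographic group, and small enough to act on. Calibrating separately within each group gives reliability (Vovk, 2012), but the sets grow as the group shrinks. We call the unavoidable excess over the oracle size the *price of fairness*.

Gao, Gilbert and Han (2025) describe this tradeoff as fundamental and propose SAGCCI to ease it. Their method pools groups with similar score distributions, following Ding et al. (2023). It then estimates each cluster's threshold with an efficient influence function (EIF) that uses surrogate outcomes. They bound the loss of coverage and compute the variance that surrogates save.

Their analysis leaves the tradeoff itself open. The coverage bound contains the unknown distance between pooled groups. The efficiency bound concerns estimators of a threshold, and does not limit the size of prediction sets. How small can fair prediction sets be, and how much of the price does each remedy remove?

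**Our contributions.** We answer these questions over all prediction procedures, without requiring them to be conformal, regular or of threshold form.

1. **The price.** The price of fairness is $\kappa\sigma^2/(2N)$ to leading order, however much data the other groups supply (Theorem 4.4). The lower bound persists even if groups are known to be within total variation distance $C/N$ of each other, for a suitable constant $C$.
2. **The value of surrogates.** Surrogates lower the price by $\kappa/(2N)$ times their gain in EIF variance (Corollary 4.5).
3. **The value of clustering.** Our main result gives the next term with its exact constant (Theorem 4.6). In a fully labeled group, borrowing can remove an asymptotic fraction $c_\star/\sqrt{N\alpha(1-\alpha)}$ of the excess size of the best conformal method, and no more (Corollary 4.7). It does so with no loss of coverage, even when the clusters are wrong.

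## 2. Related work in efficient prediction sets

Convergence of conformal sets to oracle sets is well understood (Lei & Wasserman, 2014; Sadinle et al., 2019), and Dhillon et al. (2024) study the expected size of split conformal sets. The closest optimality results are those of Hoff (2023), Koning & van Meer (2025) and Tibshirani et al. (2026). The last of these shows that conformal prediction with the inverse conditional density as its score is smallest among methods valid for all *exchangeable* laws. Bersson & Hoff (2024) and Shen et al. (2026) use other groups to improve the score. We study what remains once the score is the best possible.

Validity for i.i.d. laws is a weaker requirement than validity for exchangeable laws, so it admits more procedures. Vovk (2025) shows that inductive conformal p-values can be strictly improved within this larger class. He also describes a limit on the improvement, a factor of Euler's number for e-values. Those results do not identify the smallest expected set size. We identify it up to $o(N^{-3/2})$, also allowing missing outcomes and covariate shift.

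Influence functions for conformal thresholds appear in Qiu et al. (2023), Yang et al. (2024) and Gao et al. (2025), building on Robins et al. (1994). Our lower bound gives their variance a direct meaning in terms of set size.

We use several classical ideas. The dual argument is of Neyman–Pearson type. The scale $N^{-3/4}$, and its limit as a Brownian motion at a Gaussian time, come from Bahadur (1966) and Kiefer (1967). Hermite limits of U-statistics are due to Rubin & Vitale (1980). Adding a truncated exponential series to a polynomial, as in Lemma A.5, follows an idea of Lasserre (2006).

## 3. Preliminaries

### 3.1. Notations

There are $M$ independently sampled groups with fixed sample sizes. We describe one group and omit its index.

A unit has predictors $W=(X,S)$, consisting of covariates and surrogates, and an outcome $Y$. These take values in standard Borel spaces and have joint law $P$. A function $A$ of $W$ is recorded for every unit. Thus $A=W$ if surrogates are always collected, and $A=X$ if unlabeled units lack them.

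Given $(W,Y)$, the labeling indicator $D$ is Bernoulli with known probability $e(A)$. The observation $O$ consists of $(A,D)$, together with $(W,Y)$ if $D=1$. The group supplies $N$ i.i.d. observations in total, for training and calibration combined.

The test point $(W,Y)$ is independent of the data and has law proportional to $v(A)\,dP$, for a known function $v$. Two cases are of particular interest:

- The source–target design of Gao et al. (2025) has $e=e(X)$ and $v\propto1-e$.
- The *fully labeled* design has $e\equiv v\equiv1$.

We rescale $v$ so that $Ev=1$ under the true law $P$. Put $p=1-\alpha\in(0,1)$ and $\omega=Dv(A)/e(A)$. Expectation under another law $P'$ is written $E'$.

### 3.2. Fairness notion in coverage

A *procedure* $\varphi$ gives the probability of including a candidate $y$, as a measurable function of the data, the test predictor and $y$. It is *fair* if each group has coverage at least $p$ for every choice of the $M$ laws. Coverage is averaged over the data and the test point.

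Size is measured by a finite measure $\mu$ on the outcome space, such as counting measure for categorical outcomes. Write $\mathrm{Size}(\varphi)=E\int\varphi\,\mu(dy)$, with data and test predictor generated under $P$. Define

$$
\mathrm{Size}^*_N=\inf\{\mathrm{Size}(\varphi):\varphi\text{ is a fair procedure for a single group}\}.
$$

A procedure in this infimum may be designed with full knowledge of $P$, but it must cover under every law.

### 3.3. Conformalized prediction with a random level

Let $f(y\mid w)$ be the conditional density of $P$ with respect to $\mu$, and use the score $R=1/f(Y\mid W)$. Put $n=N+1$. Append the candidate $(w,y)$ to the data as a labeled $n$-th unit. A bar denotes an average over these $n$ units.

A *quota* is a statistic $q\in[0,\bar\omega]$ of the $n$ units. A symmetric quota defines a procedure as follows. Give labeled unit $i$ weight $\omega_i/n$, and accept units in increasing order of score until the accepted weight equals $q$. Units tied at the boundary are accepted with a common probability. The candidate is included if unit $n$ is accepted.

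The choice $q=p\bar\omega$ gives randomized weighted conformal prediction (Tibshirani et al., 2019). In the fully labeled design it gives group-wise conformal prediction.

## 4. The fairness–efficiency frontier

### 4.1. Assumptions

**Assumption 4.1.** For some $c_0>0$, we have $c_0\le e\le1$ and $c_0\le v\le1/c_0$.

Let $F(t)=E[v\mathbf 1(R\le t)]$ be the score distribution of the test point.

**Assumption 4.2.** (a) The density $f$ is positive, and $ER^{1+\delta}<\infty$ for some $\delta>0$. (b) There is a $\lambda$ with $F(\lambda)=p$ such that $F$ is twice continuously differentiable near $\lambda$ and $F'(\lambda)>0$.

Assumption 4.2 concerns only the law at which size is evaluated. Coverage is required under all laws.

The smallest fixed set with coverage $p$ under $P$ is $\{R\le\lambda\}$. Define

$$
L=E[vR\,\mathbf 1(R\le\lambda)],\qquad \kappa=1/F'(\lambda).
$$

Then $L$ is the oracle size, and $\lambda$ and $\kappa$ are its first two derivatives with respect to the coverage level.

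### 4.2. Clustered prediction

The next lemma shows that $\mathrm{Size}^*_N$ is exactly the limit of what borrowing from other groups can achieve.

**Lemma 4.3.** *Suppose Assumption 4.1 holds.*

*(a) Any fair procedure for $M$ groups has expected size at least $\mathrm{Size}^*_N$ in a group with law $P$ and $N$ units.*

*(b) Fix a probability measure $\nu$ and a clustering of the groups. There is a fair procedure, not depending on $P$, with the following property for every $P\ll\nu$. If the other members of a group's cluster share its law $P$ and its design, then its expected size tends to $\mathrm{Size}^*_N$ as their combined sample size grows.*

The procedure in (b) remains fair when the clustering is wrong.

### 4.3. Efficient influence function

Let $m_t(A)=P(R\le t\mid A)$, and define

$$
\psi_t(O)=\omega\mathbf 1(R\le t)-(\omega-v)m_t(A)-pv,\qquad \psi=\psi_\lambda .
$$

Then $E\psi_t=F(t)-p$, and $\psi$ is the EIF for the coverage of the oracle set. Its variance is

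$$
\sigma^2=E\Big[v^2\Big\{(m_\lambda-p)^2+\frac{m_\lambda(1-m_\lambda)}{e}\Big\}\Big]>0. \tag{1}
$$

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2,*

$$
\mathrm{Size}^*_N=L+\frac{\kappa\sigma^2}{2N}+O(N^{-3/2}\log^6N).
$$

*Moreover, there is a single law $P^\theta$, at total variation distance $O(1/N)$ from $P$, with the following property. Every procedure whose coverage under $P^\theta$ is at least $p-\epsilon$, where $\epsilon\ge0$, satisfies*

$$
\mathrm{Size}(\varphi)\ge L+\frac{\kappa\sigma^2}{2N}-\lambda\epsilon-O(N^{-3/2}+\epsilon/N). \tag{2}
$$

The law $P^\theta$ is much too close to $P$ for the group's data to distinguish them. A clustering method that removes part of the leading price must therefore undercover such a group. It saves size at the rate $\lambda$ per unit of lost coverage, which is the rate obtained by simply lowering the nominal level.

Surrogates behave differently, because they change $\sigma^2$.

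**Corollary 4.5.** *Under the same assumptions, let $e$ and $v$ depend only on $X$. Recording surrogates for the unlabeled units lowers $\mathrm{Size}^*_N$ by*

$$
\frac{\kappa}{2N}\,E\Big[v^2\,\frac{1-e}{e}\,\mathrm{var}\{P(R\le\lambda\mid W)\mid X\}\Big]+o(1/N).
$$

For $v=(1-e)/P(D=0)$, the expectation is the efficiency gain in Corollary 4.5 of Gao et al. (2025), divided by $P(D=0)^2$.

### 4.4. Implementation

We now construct procedures that attain the frontier. They are built from a working law $P$, which represents what the cluster has taught us. For the finer expansion we need two regularity conditions:

- **(A1)** The map $t\mapsto E\psi_t^2$ is differentiable at $\lambda$.
- **(A2)** For some $\tau>0$, $E(\psi_t-\psi_{t'})^2=\{\tau^2+o(1)\}\,|F(t)-F(t')|$ as $t,t'\to\lambda$.

Both are automatic in the fully labeled design, where $\tau=1$. They also hold if $R$ given $A$ has a uniformly bounded density that is continuous at $\lambda$. They do not require $m_t(A)$ to be continuous in $t$, which matters for categorical outcomes.

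**An exactly unbiased quota.** Put $\theta=-\kappa/(\lambda n)$ and

$$
T_i=\lambda\prod_{j\ne i}\{1+\theta\psi(O_j)\},\qquad m^\circ_t=n^{3/5}\int_0^{n^{-3/5}}m_{t+u}\,du ,
$$

$$
q_0=\frac1n\sum_{i=1}^n\big\{pv_i+(\omega_i-v_i)\,m^\circ_{T_i}(A_i)\big\}.
$$

Since $T_i$ does not involve unit $i$, we have $E'q_0=pE'v$ under every law $P'$.

**A correction with nonnegative mean.** Put $\rho=\tau\sqrt\sigma$ and $t(u)=\lambda+\kappa\sigma u/\sqrt n$. For $u\in\mathbb R$ define

$$
g_u=n^{1/4}\rho^{-1}\{\psi_{t(u)}-\psi-F(t(u))+p\}.
$$

A *feature* is a fixed finite linear combination of $-\psi/\sigma$ and the $g_u$ with $u$ rational. Take a vector $g$ of $d$ features and a polynomial $Q\ge0$ on $\mathbb R^d$ with $Q(0)=0$.

Form the U-statistic $U_Q$ by replacing each monomial $h_{j_1}\cdots h_{j_k}$ of $Q$ with $n^{k/2}$ times the average of $g^{(j_1)}(O_{i_1})\cdots g^{(j_k)}(O_{i_k})$ over distinct indices. Independence gives

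$$
E'U_Q=Q(\sqrt n\,E'g)\ge0\quad\text{for every }P', \tag{3}
$$

with equality at $P$. Adding $U_Q$ to the quota thus moves coverage from samples where it is expensive to samples where it is cheap, without lowering its mean under any law.

> **Algorithm 1: Level-adjusted conformal inference**
>
> **Input:** the group's data, a test predictor $w$, a working law $P$, features $g$ and a polynomial $Q$.
>
> For each candidate $y$:
>
> 1. Append $(w,y)$ as a labeled unit.
> 2. Compute $q_1=q_0+\rho n^{-3/4}U_Q+n^{-2}$ and the fallback quota $q^+=(p+n^{-1/3})\bar\omega$.
> 3. Compute the discrepancy $K=\sqrt n\,|\bar g|+\overline{|g|^2}$.
> 4. If $K\le\log^2n$, set $q=\min\{\max(q_1,0),q^+\}$. Otherwise set $q=q^+$.
> 5. Decide on $y$ using the quota $q$, as in Section 3.3.
>
> **Output:** the set of included candidates.

For all $n$ beyond a threshold that depends only on the working law, the design, $\alpha$, $g$ and $Q$, the algorithm has coverage at least $p$ under every law (Lemma A.4).

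### 4.5. Theoretical properties

Let $B$ be a two-sided standard Brownian motion and $\zeta$ an independent standard normal variable. Let $\mathcal G$ be the linear span of $\zeta$ and the $B(u)$ with $u$ rational. For $G\in\mathcal G$ write $\mathcal E(G)=\exp(G-EG^2/2)$. Define

$$
\mathcal K=\{\beta\in L^2(\zeta,B):\ E\beta=0,\ \ E[\beta\,\mathcal E(G)]\ge0\text{ for all }G\in\mathcal G\},
$$

$$
c_\star=E\,B(\zeta)^2-\inf_{\beta\in\mathcal K}E\{B(\zeta)-\beta\}^2 .
$$

The cone $\mathcal K$ consists of the centered statistics whose mean is nonnegative under every Gaussian shift. The number $c_\star$ is the squared norm of the projection of $B(\zeta)$ onto it, and involves no feature of the prediction problem.

**Theorem 4.6.** *Under Assumptions 4.1 and 4.2 and conditions (A1) and (A2),*

$$
\mathrm{Size}^*_N=L+\frac{\kappa\sigma^2}{2N}-c_\star\,\frac{\kappa\tau^2\sigma}{2N^{3/2}}+o(N^{-3/2}),
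\qquad \frac1{4\sqrt\pi}\le c_\star\le\frac3{4\sqrt\pi}.
$$

*With suitable $g$ and $Q$, Algorithm 1 comes arbitrarily close to the coefficient of $N^{-3/2}$.*

**Corollary 4.7.** *In the fully labeled design, under Assumption 4.2, group-wise conformal prediction with score $R$ has size*

$$
\mathrm{Size}^{\rm conf}_N=L+\frac{\kappa\alpha(1-\alpha)}{2N}+o(N^{-3/2}).
$$

*Consequently,*

$$
\frac{\mathrm{Size}^{\rm conf}_N-\mathrm{Size}^*_N}{\mathrm{Size}^{\rm conf}_N-L}=\frac{c_\star+o(1)}{\sqrt{N\alpha(1-\alpha)}} .
$$

This conformal method is optimal among procedures valid under exchangeability (Tibshirani et al., 2026). No choice of score can therefore deliver the improvement. It comes from independence, through (3).

**Remark 4.8.** In the fully labeled design, Theorems 4.4 and 4.6 and Corollary 4.7 also hold for $\sigma$-finite $\mu$, with the moment condition weakened to $ER^\delta<\infty$ for some $\delta>0$. This covers Lebesgue measure in regression.

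## 5. Worked examples

These examples evaluate the asymptotic formulas. They are not simulations.

**Gaussian regression.** Let $Y$ given $W$ be normal with constant variance, and let all units be labeled. With $z=\Phi^{-1}(1-\alpha/2)$, we have $\kappa/L=1/\{4\Phi'(z)^2\}$. At $\alpha=0.05$,

$$
\mathrm{Size}^*_N/L\approx1+1.74\,N^{-1}-7.97\,c_\star N^{-3/2}.
$$

At $N=100$, the third term is between about 6% and 19% of the second.

**Randomly missing outcomes.** Let $e$ be constant and $v\equiv1$. Put $r^2=\mathrm{var}(m_\lambda)/\{\alpha(1-\alpha)\}$. By (1), the leading price is

$$
\frac{\kappa\alpha(1-\alpha)}{2Ne}\,\{1-(1-e)r^2\}.
$$

The variables recorded on unlabeled units remove the fraction $(1-e)r^2$ of the price. Unlike the fraction removed by clustering, this does not vanish as $N$ grows.

## 6. Discussion

Clustering and surrogates act at different orders. Other groups can help to learn the score and the nuisance functions. Once these are learned, they cannot reduce the leading cost of calibration, which is set by the group's own efficiency bound. Surrogates lower that bound. Borrowing then offers a further saving of order $N^{-3/2}$.

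The results have limits. The expansions hold $\alpha$ fixed as $N$ grows, so they do not describe groups with $N\alpha$ bounded. The upper bounds need known labeling probabilities, although the lower bounds remain valid when these are unknown. Lemma 4.3(b) gives no rate in the size of the cluster. Finally, we have characterized $c_\star$ and bounded it within a factor of three, but have no closed form for it.

## Impact Statement

For the size of fair prediction sets, surrogate measurements on an underrepresented group have a value that data from other groups cannot replace. This is relevant when deciding where a study should spend its resources.

## A. Proofs

Throughout, $n$ is large, $\ell=\log^2n$, and $C$ is a constant that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. Such failures are negligible in expectations of polynomially bounded variables.

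### A.1. Proof of Lemma 4.3

(a) Fix the laws of the other groups and average the inclusion probability over their data. The result is a single-group procedure with the same size and the same coverage under every $P'$.

(b) Let $\tilde\nu$ be the product of $\mu$ with the law of the data and test predictor under $\nu$. The fair single-group procedures form a subset of the separable space $L^1(\tilde\nu)$. Choose a dense sequence $\varphi_1,\varphi_2,\dots$ in this subset. For $P\ll\nu$, size is continuous on the subset because procedures are uniformly bounded. Hence $\inf_j\mathrm{Size}(\varphi_j)=\mathrm{Size}^*_N$.

Split the data of the other cluster members into $k$ blocks of $n$ units. In each block, the bounded variable

$$
\omega_n\int\varphi_j(O_1,\dots,O_N;W_n,y)\,\mu(dy)
$$

is unbiased for $\mathrm{Size}(\varphi_j)$. Select the $j\le k$ with the smallest average over blocks. This choice does not depend on the scaling of $v$. By Hoeffding's inequality, the expected size is at most $\min_{j\le k}\mathrm{Size}(\varphi_j)+O(\sqrt{\log k/k})$.

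Given the other groups' data, the group uses a fixed fair procedure. Fairness therefore holds for all laws. ∎

### A.2. Proof of Theorem 4.4

**Reduction to quotas.** Define

$$
\widehat F(t)=\overline{\omega\mathbf 1(R\le t)},\qquad \widehat H(t)=\overline{\omega(t-R)_+},\qquad \widehat L(q)=\sup_t\{tq-\widehat H(t)\}.
$$

By linear programming duality, $\widehat L(q)$ is the minimum of $n^{-1}\sum\omega_iR_ia_i$ over $a\in[0,1]^n$ with $n^{-1}\sum\omega_ia_i=q$. The allocation in Section 3.3 attains it.

Let $O_1,\dots,O_n$ be i.i.d. Given a procedure $\varphi$, put $a_i=\varphi(O_{-i};W_i,Y_i)$ for labeled $i$, and $q=n^{-1}\sum\omega_ia_i$. Its coverage under $P'$ is $E'q/E'v$. Since $Rf=1$, its size is

$$
E\Big[n^{-1}\sum\omega_iR_ia_i\Big]\ge E\widehat L(q).
$$

Conversely, the procedure defined by a symmetric quota $q$ has coverage $E'q/E'v$ and size exactly $E\widehat L(q)$. We therefore call a quota fair if $E'q\ge pE'v$ for all $P'$.

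**An exact decomposition.** Put

$$
s_t=v(m_t-p)+(v/e)\{\mathbf 1(R\le t)-m_t\}.
$$

Then $\psi_t=Ds_t+(1-D)E(s_t\mid A)$. Hence, if $P$ is tilted by a centered linear combination of the $s_t$, the law of $O$ is tilted by the same centered combination of the $\psi_t$.

In particular, let $dP^\theta=(1+\theta s_\lambda)\,dP$, which is at total variation distance $O(1/n)$ from $P$. The $n$ observations have likelihood ratio $\Lambda=\prod_i\{1+\theta\psi(O_i)\}$. Put $T=\lambda\Lambda$. Since $\psi$ is bounded, we have deterministically

$$
C^{-1}\le\Lambda\le C,\qquad T-\lambda=-\kappa\bar\psi+O(\bar\psi^2+1/n),\qquad |T_i-T|\le C/n. \tag{4}
$$

Define

$$
\Gamma(q)=\widehat L(q)+\widehat H(T)-Tq\ge0,\qquad \Delta_n=\lambda pE^\theta v-E\widehat H(T).
$$

Because $E[Tq]=\lambda E^\theta q$, every quota satisfies

$$
E\widehat L(q)=\Delta_n+\lambda\,(E^\theta q-pE^\theta v)+E\Gamma(q). \tag{5}
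$$

Also $\Gamma(q)\le C(1+\overline{\omega R})$. By Hölder's inequality and Assumption 4.2(a), failures of w.o.p. events are negligible in $E\Gamma(q)$.

The following four lemmas are proved in Section A.5.

**Lemma A.1.** *We have $\Delta_n=L+\kappa\sigma^2/(2n)+O(n^{-3/2})$. Under (A1) and (A2),*

$$
\Delta_n=L+\frac{\kappa\sigma^2}{2n}-\frac{\kappa\rho^2E|\zeta|}{2n^{3/2}}+o(n^{-3/2}).
$$

**Lemma A.2.** *For each $\varepsilon\in(0,1/2)$ there are $c,\eta>0$ and $r_n=o(n^{-3/2})$ such that the following holds w.o.p. For all $q\in[0,\bar\omega]$, with $x=q-\widehat F(T)$, we have $\Gamma(q)\ge cx^2-r_n$. If $|x|\le\eta$, then*

$$
(1-\varepsilon)\frac{\kappa x^2}2-r_n\le\Gamma(q)\le\frac{\kappa x^2}{2(1-\varepsilon)}+r_n .
$$

**Lemma A.3.** *W.o.p., $|\widehat F(T)-q_0|\le C\ell^{3/2}n^{-3/4}$. Under (A2), put*

$$
\zeta_n=-\sqrt n\,\bar\psi/\sigma,\qquad B_n(u)=\sqrt n\,\bar g_u,\qquad \xi_n=n^{3/4}\rho^{-1}\{\widehat F(T)-q_0\}.
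$$

*Then $(\zeta_n,(B_n(u))_{u\in\mathbb Q},\xi_n)$ converges in law to $(\zeta,(B(u))_{u\in\mathbb Q},B(\zeta))$, and $\sup_nE\xi_n^4<\infty$. The covariances among $\zeta_n$ and the $B_n(u)$ also converge.*

Each $G\in\mathcal G$ corresponds to a feature, obtained by replacing $\zeta$ with $-\psi/\sigma$ and $B(u)$ with $g_u$. Features have mean zero under $P$ and are bounded by $Cn^{1/4}$. For a polynomial $Q$, let $Q^H$ be obtained by replacing each monomial $\prod h_j^{k_j}$ with the product of Hermite polynomials $\prod\mathrm{He}_{k_j}(h_j)$.

**Lemma A.4.** *For large $n$, the quota $q$ of Algorithm 1 is fair, and $E^\theta q-pE^\theta v=O(n^{-7/4})$. Under $P$, w.o.p., $q=q_1$ and $|U_Q|\le C\ell^{\deg Q}$. If $g$ corresponds to an orthonormal vector in $\mathcal G$, then $U_Q$ is bounded in $L^4$ and $U_Q-Q^H(\sqrt n\,\bar g)\to0$ in probability.*

**Conclusion.** Inequality (2) follows from (5), Lemma A.1, $\Gamma\ge0$ and $E^\theta v=1+O(1/n)$. Here we use $1/n=1/N+O(N^{-2})$.

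For the upper bound, run Algorithm 1 with $Q=0$ and no features, which needs neither (A1) nor (A2). By Lemmas A.2–A.4, the last two terms of (5) are $O(\ell^3n^{-3/2})$. ∎

### A.3. Proof of Theorem 4.6

Write $\xi=B(\zeta)$ and $d_\star=\inf_{\beta\in\mathcal K}E(\xi-\beta)^2$. Since $E\xi^2=E|\zeta|$ and $\rho^2=\tau^2\sigma$, Lemma A.1 reduces the expansion to

$$
n^{3/2}(\mathrm{Size}^*_N-\Delta_n)\to\kappa\rho^2d_\star/2. \tag{6}
$$

**Lower bound.** Take fair quotas $q=q^{(n)}$ along a subsequence on which $n^{3/2}\{E\widehat L(q)-\Delta_n\}$ has a finite limit. The last two terms of (5) are nonnegative, so each is $O(n^{-3/2})$. Put

$$
\beta_n=n^{3/4}\rho^{-1}(q-q_0),\qquad\text{so that}\qquad x=\rho n^{-3/4}(\beta_n-\xi_n).
$$

The global bound in Lemma A.2 gives $Ex^2=O(n^{-3/2})$. Hence $\beta_n$ is bounded in $L^2$. Along a further subsequence, it converges in law to some $\tilde\beta$, jointly with the variables in Lemma A.3. The local bound in Lemma A.2, $\Gamma\ge0$ and Fatou's lemma give

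$$
\liminf n^{3/2}E\Gamma(q)\ge\tfrac12\kappa\rho^2\,E(\tilde\beta-\xi)^2. \tag{7}
$$

We claim that $\beta=E(\tilde\beta\mid\zeta,B)$ lies in $\mathcal K$.

First, $E^\theta q_0=pE^\theta v$, so the bound on the middle term of (5) gives $E[\Lambda\beta_n]=O(n^{-3/4})$. Since $\Lambda\to1$ in $L^2$, we obtain $E\tilde\beta=0$.

Second, let $G\in\mathcal G$ have feature $g$. By the tilting property in Section A.2, for large $n$ there is a law $P'$ whose observations have likelihood ratio

$$
\Lambda'=\prod_i\{1+g(O_i)/\sqrt n\}.
$$

We have $|g|/\sqrt n\le Cn^{-1/4}$, and $\overline{g^2}\to EG^2$ in probability. Thus $\Lambda'$ converges in law to $\mathcal E(G)$, jointly with the other variables. Also $E\Lambda'^4\le(1+C/n)^n$, so $\beta_n\Lambda'$ is bounded in $L^{4/3}$ and is uniformly integrable.

Fairness and $E'q_0=pE'v$ give $E[\beta_n\Lambda']\ge0$. Passing to the limit yields $E[\tilde\beta\,\mathcal E(G)]\ge0$, which proves the claim.

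By Jensen's inequality, $E(\tilde\beta-\xi)^2\ge E(\beta-\xi)^2\ge d_\star$. With (5) and (7), this proves the lower bound in (6).

**Upper bound.** We use the following lemma, also proved in Section A.5.

**Lemma A.5.** *Every $\beta\in\mathcal K$ is an $L^2$ limit of variables $Q^H(G_1,\dots,G_d)$, where the $G_j\in\mathcal G$ are orthonormal and $Q$ is a nonnegative polynomial with $Q(0)=0$.*

Run Algorithm 1 with such a $Q$ and the features corresponding to the $G_j$. By Lemma A.4 it is fair, and the middle term of (5) is $o(n^{-3/2})$. W.o.p.,

$$
x=\rho n^{-3/4}(U_Q-\xi_n)+n^{-2},
$$

and this is $o(1)$. Lemmas A.2–A.4, including their fourth-moment bounds, give

$$
n^{3/2}E\Gamma(q)\to\tfrac12\kappa\rho^2\,E\{Q^H(G_1,\dots,G_d)-\xi\}^2 .
$$

By Lemma A.5, the expectation can be made arbitrarily close to $d_\star$. This proves (6).

**Bounds on $c_\star$.** By definition, $c_\star=\sup_{\beta\in\mathcal K}\{2E\beta\xi-E\beta^2\}$. We have

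$$
\xi=\int\{\mathbf 1(\zeta>u)-\mathbf 1(u<0)\}\,dB(u).
$$

Expanding the first indicator in Hermite polynomials of $\zeta$ gives the orthogonal decomposition $\xi=\xi^{(1)}+\xi^{(2)}+\xi^{(3)}$. Here $\xi^{(1)}=E(\xi\mid B)$ lies in the closure of $\mathcal G$, $\xi^{(2)}=\zeta\int\Phi'\,dB$, and $\xi^{(3)}$ lies in the Wiener chaoses of order at least three. Moreover,

$$
E(\xi^{(2)}+\xi^{(3)})^2=\int\Phi(1-\Phi)=\frac1{\sqrt\pi},\qquad a^2:=\int\Phi'^2=\frac1{2\sqrt\pi}.
$$

Let $\zeta_\pm=(\zeta\pm a^{-1}\int\Phi'\,dB)/\sqrt2$ and $\beta_\pm=a(\zeta_\pm^2-1)/2$. Then $\xi^{(2)}=\beta_+-\beta_-$, and the $\beta_\pm$ are orthogonal with $E\beta_\pm^2=1/(4\sqrt\pi)$.

Since $E[(\zeta_+^2-1)\mathcal E(G)]=(E\zeta_+G)^2$, we have $\beta_+\in\mathcal K$. This gives $c_\star\ge1/(4\sqrt\pi)$.

For any $\beta\in\mathcal K$, the map $h\mapsto E[\beta\,\mathcal E(hG)]$ has a minimum at zero. So $E\beta G=0$ and $E[\beta(G^2-EG^2)]\ge0$, and both extend to the closure of $\mathcal G$. Hence $E\beta\xi\le E[\beta(\beta_++\xi^{(3)})]$, and

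$$
c_\star\le E(\beta_++\xi^{(3)})^2=\frac{3}{4\sqrt\pi}.\qquad∎
$$

### A.4. Proofs of the corollaries and Remark 4.8

**Corollary 4.5.** The quantities $L$, $\lambda$ and $\kappa$ are the same for $A=X$ and $A=W$. In (1), the terms linear in $m_\lambda$ have the same expectation in both designs, and the coefficient of $m_\lambda^2$ is $-v^2(1-e)/e$. Apply Theorem 4.4 to each design and subtract.

**Corollary 4.7.** Here $\sigma^2=\alpha(1-\alpha)$, $\tau=1$ and $q_0=p$, so $q_0$ is the conformal quota. Its middle term in (5) vanishes. Lemmas A.2 and A.3 give $n^{3/2}E\Gamma(q_0)\to\kappa\rho^2E|\zeta|/2$, which cancels the third term in Lemma A.1. The ratio follows from Theorem 4.6.

**Remark 4.8.** In these proofs, finiteness of $\mu$ and the moment of $R$ matter only for bounding $\Gamma(q)$ on exceptional events in the upper bounds. In the fully labeled design, the quotas used there satisfy $q\le1-\alpha/2$. Thus $\widehat L(q)$ is at most the order statistic $R_{(k)}$ with $k=\lceil n(1-\alpha/2)\rceil$. Since $P(R_{(k)}>t)\le2^n(Ct^{-\delta})^{n\alpha/2}$, its second moment is bounded for large $n$, which suffices. ∎

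### A.5. Additional technical details

Each of $h_t=\omega\mathbf 1(R\le t)$, $h_t=\omega m_t$ and $h_t=vm_t$ is bounded, is nondecreasing in $t$, and has mean $F(t)$. Near $\lambda$, its increments therefore have variance at most $C|t-t'|$. Apply Bernstein's inequality to all pairs in a grid of mesh $1/n$, and use monotonicity between grid points. It follows that w.o.p., for all $t,t'$ in a fixed neighborhood of $\lambda$,

$$
|\bar h_t-\bar h_{t'}-F(t)+F(t')|\le\ell\big(\sqrt{|t-t'|/n}+1/n\big),\qquad|\bar\psi|\le\ell/\sqrt n. \tag{8}
$$

#### A.5.1. Proof of Lemma A.1

When $D_n=1$, we have $T=T_n\{1+\theta s_\lambda(W_n,Y_n)\}$. Therefore

$$
E\widehat H(T)=E[v\{T_n(1+\theta s_\lambda)-R\}_+],
$$

where $T_n$ is independent of $(W,Y)$ and $ET_n=\lambda$.

Put $H(t)=E[v(t-R)_+]$ and $\gamma(t)=E\psi\psi_t$. Conditioning on $A$ shows that

$$
E[vs_\lambda\mathbf 1(R\le t)]=\gamma(t)+pE[vs_\lambda].
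$$

Use the inequality $|(a+b)_+-a_+-b\mathbf 1(a\ge0)|\le|b|\,\mathbf 1(|a|\le|b|)$ with $a=T_n-R$ and $b=\theta s_\lambda T_n$. The expected error is $O(n^{-2})$, because $F$ is Lipschitz near $\lambda$. The terms involving $E[vs_\lambda]$ cancel, leaving

$$
\Delta_n=\lambda p-EH(T_n)-\theta E[T_n\gamma(T_n)]+O(n^{-2}). \tag{9}
$$

By (4), $\sqrt n(T_n-\lambda)$ converges to $\kappa\sigma\zeta$ in law, with all moments. Also

$$
\mathrm{var}(T_n)=\lambda^2\{(1+\theta^2\sigma^2)^{n-1}-1\}=\kappa^2\sigma^2/n+O(n^{-2}).
$$

Since $H'=F$ and $E\zeta^3=0$, a third-order Taylor expansion gives

$$
EH(T_n)=H(\lambda)+\kappa\sigma^2/(2n)+o(n^{-3/2}).
$$

Further, $\lambda p-H(\lambda)=L$.

The function $\gamma$ is bounded and is Lipschitz near $\lambda$, with $\gamma(\lambda)=\sigma^2$. Hence $-\theta E[T_n\gamma(T_n)]=\kappa\sigma^2/n+O(n^{-3/2})$, which gives the first claim.

Under (A1) and (A2), the identity $2\gamma(t)=\sigma^2+E\psi_t^2-E(\psi_t-\psi)^2$ gives, for some constant $b$,

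$$
\gamma(t)=\sigma^2+b(t-\lambda)-\frac{\tau^2}{2\kappa}|t-\lambda|+o(|t-\lambda|).
$$

Thus $E[T_n\gamma(T_n)]=\lambda\sigma^2-\lambda\rho^2E|\zeta|/(2\sqrt n)+o(n^{-1/2})$. Substitute into (9). ∎

#### A.5.2. Proof of Lemma A.2

We have $\Gamma(q)=\sup_u\{ux-\Psi(u)\}$, where

$$
\Psi(u)=\int_0^u\{\widehat F(T+u')-\widehat F(T)\}\,du'
$$

is convex. By (4), (8), continuity of $F'$ and Young's inequality, there is an $\eta_0>0$ such that w.o.p.

$$
\Big|\Psi(u)-\frac{u^2}{2\kappa}\Big|\le\frac{\varepsilon u^2}{2\kappa}+r_n\quad\text{for }|u|\le\eta_0,\qquad r_n=C_\varepsilon\ell^4/n^2 .
$$

Let $\eta=\eta_0/(8\kappa)$ and suppose $|x|\le\eta$. Taking $u=\kappa x$ gives the local lower bound. The concave function $ux-\Psi(u)$ vanishes at zero and is negative at $\pm\eta_0$. Its supremum is therefore attained in $[-\eta_0,\eta_0]$, which gives the upper bound.

In general $|x|\le C$. Taking $u=\min(\kappa,\eta_0/C)\,x$ gives the global lower bound. ∎

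#### A.5.3. Proof of Lemma A.3

Work on the event (8). Replacing every $T_i$ by $T$ in $q_0$ changes it by $O(\ell/n)$, by (4), monotonicity and $|\omega-v|\le Cv$. Replacing $m_T^\circ$ by $m_T$ then changes it by $O(\ell n^{-4/5})$, by (8) applied to $\omega m_t$ and $vm_t$. Hence

$$
\widehat F(T)-q_0=\bar\psi_T+O(\ell n^{-4/5}).
$$

Put $\hat t=\lambda-\kappa\bar\psi=t(\zeta_n)$. Then $T-\hat t=O(\ell^2/n)$ and $F(\hat t)-p=-\bar\psi+O(\ell^2/n)$. Using (8) again,

$$
\widehat F(T)-q_0=\{\bar\psi_{\hat t}-\bar\psi-F(\hat t)+p\}+O(\ell n^{-4/5}).
$$

The expression in braces is $O(\ell^{3/2}n^{-3/4})$ by (8), which proves the first claim. It also equals $\rho n^{-3/4}B_n(\zeta_n)$. So $\xi_n=B_n(\zeta_n)+o(1)$ uniformly on this event.

By (A2), $\mathrm{var}(g_u-g_{u'})\to|u-u'|$. Also $g_0=0$ and $E\psi g_u=O(n^{-1/4})$. Since $|g_u|\le Cn^{1/4}$, the Lindeberg theorem gives finite-dimensional convergence of $(\zeta_n,B_n)$ to $(\zeta,B)$.

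For $|u|,|u'|\le\ell/\sigma+1$, Rosenthal's inequality gives

$$
E|B_n(u)-B_n(u')|^8\le C\big(|u-u'|^4+n^{-3/2}|u-u'|\big).
$$

Let $\tilde B_n$ interpolate $B_n$ linearly on the grid $n^{-1/2}\mathbb Z$. Its increments have eighth moments at most $C|u-u'|^4$ on this range. By Kolmogorov's criterion, $\tilde B_n$ is tight for locally uniform convergence, and $E\sup_{|u|\le k}|\tilde B_n(u)|^8\le Ck^4$ within the range.

On the event (8), $|\tilde B_n-B_n|\le C\ell n^{-1/4}$ on the same range. Joint convergence follows from the continuous mapping theorem. Finally, the Cauchy–Schwarz inequality gives

$$
E\xi_n^4\le C+C\sum_{k\ge1}k^2\,P(|\zeta_n|\ge k-1)^{1/2},
$$

which is bounded by Hoeffding's inequality. ∎

#### A.5.4. Proof of Lemma A.4

**The U-statistic.** For a monomial $h_{j_1}\cdots h_{j_k}$ and a nonempty set $I\subseteq\{1,\dots,k\}$, let

$$
V_I=n^{-|I|/2}\sum_i\prod_{l\in I}g^{(j_l)}(O_i).
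$$

By inclusion–exclusion over coincident indices, the monomial's U-statistic equals

$$
\frac{n^k(n-k)!}{n!}\sum_{\pi}\ \prod_{I\in\pi}(-1)^{|I|-1}(|I|-1)!\,V_I, \tag{10}
$$

where $\pi$ runs over partitions of $\{1,\dots,k\}$. We have $|V_I|\le K$ for $|I|=1$, and $|V_I|\le K^{|I|/2}$ otherwise. Thus $|U_Q|\le C(1+K)^{\deg Q}$ always.

Under $P$, all $V_I$ have bounded moments of every order, by Rosenthal's inequality and $|g|\le Cn^{1/4}$. In the orthonormal case, $V_{\{l,l'\}}\to\mathbf 1(j_l=j_{l'})$ in probability, and $V_I\to0$ for $|I|\ge3$. The surviving terms of (10) form the expansion of a product of Hermite polynomials as a sum over matchings. This proves the last claim of the lemma.

**Fairness.** All estimates here are uniform over $P'$. Put $k'=\sqrt n\,|E'g|+E'|g|^2$ and $b=\log^{3/2}n$. Since $|g|\le Cn^{1/4}$, Bernstein's inequality gives, with probability at least $1-Ce^{-b}$,

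$$
|K-k'|\le C(\sqrt{k'b}+b)\le k'/2+\ell/2. \tag{11}
$$

Given $A_1,\dots,A_n$, the vectors $(m_t(A_i))_{i\le n}$ form a monotone chain in $[0,1]^n$. At most $n+1$ of them approximate all the others within distance one in the sum norm. Hoeffding's inequality therefore gives

$$
\sup_t\big|\overline{(\omega-v)(m_t-p)}\big|\le\ell/\sqrt n\quad\text{w.o.p.}
$$

The function $m_t^\circ$ is $n^{3/5}$-Lipschitz in $t$. With (4), and Hoeffding's inequality for $\bar\omega$, we obtain w.o.p.

$$
|q_0-p\bar\omega|\le Cn^{-2/5},\qquad\bar\omega\ge c_0/2. \tag{12}
$$

There are two cases.

- If $k'>3\ell$, then (11) gives $K>\ell$ and $q=q^+$ w.o.p. Hence $E'q\ge(p+n^{-1/3})E'v-O(n^{-3})\ge pE'v$.
- If $k'\le3\ell$, then $K\le5\ell$ w.o.p. By (12) and the bound on $U_Q$, we then have $0\le q_1\le q^+$. So $q\ge q_1$ w.o.p., whichever branch the algorithm takes. Since $q_1$ is polynomially bounded, (3) gives $E'q\ge pE'v+n^{-2}-O(n^{-3})\ge pE'v$.

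**The middle term of (5).** Under $P$, the number $k'$ is bounded. So $K\le\ell$ and $q=q_1$ w.o.p. The same holds under $P^\theta$, because $\Lambda$ is bounded. Therefore

$$
E^\theta q-pE^\theta v=\rho n^{-3/4}\,Q(\sqrt n\,\theta E[\psi g])+O(n^{-2}).
$$

The argument of $Q$ is $O(n^{-1/2})$. Since $Q\ge0$ and $Q(0)=0$, the polynomial vanishes to second order at zero. The right side is thus $O(n^{-7/4})$. ∎

#### A.5.5. Proof of Lemma A.5

Orthonormalize the generators of $\mathcal G$ to obtain $G_1,G_2,\dots$. By martingale convergence, it suffices to approximate $\beta_d=E(\beta\mid G)$, where $G=(G_1,\dots,G_d)$.

For $h\in\mathbb R^d$, put $\Pi(h)=E[\beta\,\mathcal E(h\cdot G)]$. Then $\Pi\ge0$ and $\Pi(0)=0$. The Hermite expansion of $\mathcal E(h\cdot G)$ gives homogeneous polynomials $\Pi_j$ of degree $j$ with

$$
\Pi=\sum_{j\ge2}\Pi_j,\qquad \beta_d=\sum_{j\ge2}\Pi_j^H(G),\qquad|\Pi_j(h)|\le\|\beta\|_2\,\frac{|h|^j}{\sqrt{j!}} .
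$$

Fix $r\in(0,1)$, $b\in(r^2/2,1/2)$ and $\varepsilon>0$. Put $b_i=b^i/i!$ and define

$$
\Theta_J(h)=\sum_{i=1}^Jb_i|h|^{2i},\qquad Q_J=\sum_{j=2}^{2J}r^j\Pi_j+\varepsilon\Theta_J .
$$

Clearly $Q_J(0)=0$. We show that $Q_J\ge0$ for large $J$.

Since $(2i)!\ge4^i(i!)^2/(2i+1)$ and $r^2<2b$,

$$
\frac{r^{2i}}{\sqrt{(2i)!}}=o(b_i),\qquad\frac{r^{2i+1}}{\sqrt{(2i+1)!}}=o\big(\sqrt{b_ib_{i+1}}\big).
$$

Bound each odd power by its two neighboring even powers, using the arithmetic–geometric mean inequality. This gives a $J_0$ such that, for all $J>J_0$ and all $h$,

$$
\sum_{2J_0<j\le2J}r^j|\Pi_j(h)|\le\tfrac12\varepsilon\,\Theta_J(h).
$$

The terms with $j\le2J_0$ total at most $\varepsilon\Theta_{J_0+1}/2$ in absolute value outside a ball that does not depend on $J$. So $Q_J\ge0$ outside that ball.

Inside the ball,

$$
Q_J(h)\ge\Pi(rh)+\varepsilon b|h|^2-\sum_{j>2J}r^j|\Pi_j(h)| .
$$

The last sum is $o(1)|h|^2$ uniformly as $J\to\infty$. So $Q_J\ge0$ there too, for large $J$.

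It remains to check the approximation. The variables $(|h|^{2i})^H(G)$ are orthogonal, and have squared norms

$$
(\nabla^2)^i|h|^{2i}=4^i\,i!\,(d/2)_i,
$$

where $(\cdot)_i$ is the rising factorial. Hence, for every $J$,

$$
\|\Theta_J^H(G)\|_2^2\le\sum_{i\ge0}(4b^2)^i\frac{(d/2)_i}{i!}=(1-4b^2)^{-d/2}.
$$

Choose $r$ close to one, then $b$, then $\varepsilon$ small, and finally $J$ large. This makes $Q_J^H(G)$ arbitrarily close to $\beta_d$ in $L^2$. ∎
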